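# Probabilistically Safe Reinforcement Learning with Fewer Rollouts than Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for policy gradient methods that stay safe throughout training require a number of rollouts that grows at least linearly with the effective dimension of the policy. In this paper, we show that its square root can suffice. We consider Gaussian policies in an arbitrary Markov decision process, subject to a failure probability of at most $\delta$. We modify the robust safe gradient flow (RSGF) by computing each inner product from two independent batches. With high probability, the resulting algorithm never executes an unsafe policy and reaches an $\epsilon$-stationary point after $\tilde O\big((\sqrt D+\Lambda D)/(\delta\epsilon^4)\big)$ rollouts in total. Here $D$ is at most the number of parameters, and $\Lambda$ measures how nonlinearly the mean action depends on them. For any network with $d$ weights explored by Gaussian weight noise, the bound is $\tilde O\big(\sqrt d/(\delta\epsilon^4)\big)$, with no regularity assumption on the network, the dynamics, or the safe set. We also prove a lower bound for all algorithms that matches this rate, up to logarithms, in the high-dimensional regime. Finally, we show that the unmodified method can become unsafe whenever its batch is much smaller than $d$.

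## 1. Introduction

Robot controllers trained by reinforcement learning (RL) are often expected to satisfy a chance constraint: an episode may end in a fall or a collision only with a small prescribed probability. Ideally, this holds for every policy executed during training.

Several methods address this requirement. Constrained policy optimization (Achiam et al., 2017) restricts each update using an estimated constraint gradient, although it is known to violate constraints in practice (Ray et al., 2019). Log-barrier methods (Usmanova et al., 2024; Ni and Kamgarpour, 2025) and a safe primal-dual method (Usmanova and Levy, 2025) keep all iterates feasible with high probability, at rates of order $\epsilon^{-7}$ or $\epsilon^{-6}$ on nonconvex problems. For chance constraints, Chen et al. (2024) derive policy gradients, and Lu and Yi (2026) obtain the rate $\epsilon^{-3}$ without safety during training. These sample bounds grow at least linearly with the total variance of the gradient estimator, and hence with the effective dimension of the policy.

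We build on robust safe gradient flow-based RL (RSGF-RL), introduced by Mestres et al. (2025). Mestres et al. (2026) extend it to chance constraints and deploy it on a humanoid and a drone. Their safety guarantee asks for a batch of order $d\log d$ rollouts, where $d$ is the number of parameters. They point out that their experiments do not meet this requirement. One of their policies, for instance, has more than $1.6\times10^5$ weights and is trained with 4096 parallel rollouts. This gap raises three questions.

1. **Safety without accurate gradients.** With $N\ll d$ rollouts, the estimated gradient can be almost orthogonal to the true one. Can safe learning be completed before any gradient could have been estimated?
2. **The true cost of dimension.** How many rollouts are needed when the policy is large and failures are rare?
3. **The behavior of the existing filter.** Is the requirement $N\gtrsim d$ a property of RSGF-RL, or only of its analysis?

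Our contributions answer these questions.

1. First, we give a cross-fitted version of RSGF-RL that keeps every iterate feasible and finds an $\epsilon$-stationary policy with $\tilde O\big((\sqrt D+\Lambda D)/(\delta\epsilon^4)\big)$ rollouts (Theorem 2). It needs no initial safety margin, constraint qualification, or assumption on the dynamics. To our knowledge, this is the first guarantee for safe policy optimization in arbitrary MDPs whose total sample size is sublinear in the effective dimension.
2. Second, we show that this rate is optimal in $D$, $\Lambda$, $\delta$ and $\epsilon$ simultaneously, up to logarithms, when $D^{-1/2}+\Lambda\le c\epsilon^2$ (Theorem 3). The lower bound also applies to algorithms that explore unsafely. It holds with fully observed trajectories, unlike the black-box bounds of Paczolay et al. (2026).
3. Third, we give a problem on which RSGF-RL with $N\ll d$ drives the failure probability above $1/4$, however small $\delta$ is (Proposition 4).

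The main tool is Proposition 1, which shows that no environment can detect a large but sufficiently diffuse random change of a linearly parametrized Gaussian policy.

Several ingredients have precedents. Zeroth-order methods avoid the dimension when the Hessian is *assumed* to have small trace or effective rank (Malladi et al., 2023; Yue et al., 2023). We make no such assumption on the value functions. Inner products of means can be estimated from $\sqrt d$ samples (Chen and Qin, 2010), which Kong et al. (2020) use to estimate the optimal value of a linear bandit. Chen et al. (2023) use independent batches to debias the weights of multi-objective gradient methods. For a single Gaussian observation, the phenomenon behind Proposition 1 is classical in signal detection (Ingster and Suslina, 2003). We need it under arbitrary feedback, and in a multiplicative form that is meaningful for rare events.

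## 2. Background

### 2.1. Safe Reinforcement Learning

Consider a Markov decision process (MDP) with arbitrary unknown transitions and horizon $T$. Let $H_t$ be the history available at time $t$. A policy with parameter $\theta\in\mathbb R^d$ plays
$$a_t=\mu_t(H_t,\theta)+z_t,\qquad z_t\sim\mathcal N(0,I_m),\qquad t=0,\dots,T.$$
Write $\Phi_t=\partial_\theta\mu_t(H_t,\theta)$, and let $J(\theta)$ stack $\Phi_0,\dots,\Phi_T$ vertically. Throughout, we assume that there are known $D\ge1$ and $\Lambda\in[0,1]$ such that, for every trajectory and all $\theta,\theta'$,
$$\|J(\theta)\|_{\rm op}\le1,\qquad \|J(\theta)\|_F^2\le D,\qquad \|J(\theta)-J(\theta')\|_{\rm op}\le\Lambda\|\theta-\theta'\|.\tag{1}$$
For a bounded Lipschitz Jacobian, the first inequality and the bound $\Lambda\le1$ only fix the unit of $\theta$. One can always take $D=\min\{d,m(T+1)\}$. We define
$$D_\star=\sqrt D+\Lambda D .$$

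**Example 1** *(Weight noise).* Take any network with $d$ weights, and draw the weights from $\mathcal N(\theta,I_d)$ at the start of each episode (Sehnke et al., 2010). Treat this draw as the only action, and the closed loop as part of the environment. Then (1) holds with $D=d$ and $\Lambda=0$, even if the network is discontinuous. •

**Example 2** *(Action noise).* Let $\mu_t$ be a network of the observations. If only a linear layer on bounded features is trained, then $\Lambda=0$. If all layers are trained, $\Lambda$ is controlled by the Hessian of the network, which near initialization vanishes as the width grows (Liu et al., 2020). •

Let $g_0\in[0,1]$ be a trajectory cost, and let $g_1$ be the indicator of a failure event, such as leaving a safe set. Write $p(\theta)=\mathbb E_\theta[g_1]$. Given $\delta\in(0,1)$, we study
$$\min_\theta\ V_0(\theta)=\mathbb E_\theta[g_0]\qquad\text{s.t.}\qquad V_1(\theta)=\frac{p(\theta)}{\delta}-1\le0.\tag{2}$$
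We call feasible parameters *safe*. Dividing by $\delta$ makes every tolerance relative to the allowed risk. A constraint on an expected cost in $[0,1]$ is also covered, by declaring a failure with probability equal to that cost.

With $\delta_0=1$ and $\delta_1=\delta$, the likelihood-ratio identity gives
$$G_j:=\nabla V_j(\theta)=\frac{\mathbb E_\theta[g_jS]}{\delta_j},\qquad S=\sum_{t=0}^T\Phi_t^\top z_t .$$
For $w\in[0,1]$ we write $G_w=(1-w)G_0+wG_1$, and we use the same convention for estimates and their errors.

A safe $\theta$ is *$\epsilon$-stationary* if, for some $w\in[0,1]$,
$$\|G_w\|\le\epsilon,\qquad w|V_1(\theta)|\le\epsilon .\tag{3}$$
These are approximate Fritz John conditions. They become KKT conditions under the constraint qualification
$$\|\nabla V_1(\theta)\|+|V_1(\theta)|\ge\rho,\qquad 4\epsilon\le\rho\le1.\tag{4}$$
Indeed, $\|G_0\|\le1$, so (3) and (4) give $w\rho\le2\epsilon+1-w$, and hence $1-w\ge\rho/4$. The multiplier $w/(1-w)$ then has KKT residuals at most $4\epsilon/\rho$.

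### 2.2. Robust Safe Gradient Flow

Given $\alpha,\beta>0$, the RSGF direction is
$$\mathcal R(\theta)=\arg\min_\xi\ \tfrac12\|\xi+G_0\|^2\qquad\text{s.t.}\qquad \alpha V_1(\theta)+\langle G_1,\xi\rangle+\tfrac\beta2\|\xi\|^2\le0.\tag{5}$$
Its discretization is an instance of the moving balls method of Auslender et al. (2010). RSGF-RL substitutes estimates from one batch into (5).

The feasible set of (5) is a ball centered at $-G_1/\beta$. For $\alpha=\beta=1$ and safe $\theta$, it follows that $\mathcal R(\theta)=-G_w$, where $w$ is the smallest number in $[0,1]$ with
$$V_1(\theta)-\langle G_1,G_w\rangle+\tfrac12\langle G_w,G_w\rangle\le0.\tag{6}$$
Thus the weight $w$ depends on the gradients only through their inner products.

## 3. Safe Reinforcement Learning with the Cross-Fitted Safe Gradient Flow

Two obstacles arise when $N\ll D$. The inner products in (6) acquire a bias of order $D/N$ if both factors come from the same batch. In addition, the update consists mostly of noise, with squared length of order $D/N$, so the usual Taylor bound says nothing about the next policy.

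We treat the second obstacle first. Fix $\theta$, and let $\mathbb Q_y$ be the trajectory law of the linearized policy with mean $\mu_t(H_t,\theta)+\Phi_ty$. When $\Lambda=0$, this is the law of the policy $\theta+y$.

**Proposition 1** *(Diffuse perturbations are invisible).* Let $\nu$ be a probability measure on $\mathbb R^d$ with mean zero, supported in the ball of radius $R$, such that $\int e^{\langle v,y\rangle}\nu(dy)\le e^{\varsigma^2\|v\|^2/2}$ for all $v$. Let $\ell\ge1$, and suppose that
$$\kappa:=2\varsigma^2\big(\sqrt{2D\ell}+R\big)+\varsigma R\le1 .$$
Then every trajectory functional $g\in[0,1]$ satisfies
$$\int\mathbb E_{\mathbb Q_y}[g]\,\nu(dy)\le e^{3\kappa\ell}\,\mathbb E_{\mathbb Q_0}[g]+5e^{-\ell}.$$
The same holds for $\mathbb Q_{y_0+y}$ and $\mathbb Q_{y_0}$, for any fixed $y_0$.

The proof is in Appendix A. In our application $R\approx\varsigma\sqrt D$. A Taylor bound would allow a change of order $R^2\approx\varsigma^2D$, whereas Proposition 1 allows only $\varsigma^2\sqrt D$, up to logarithms.

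We remove the first obstacle by cross-fitting.

**Algorithm 1** *(Cross-fitted RSGF-RL).* At iteration $k$:

1. Collect two independent batches of $N$ rollouts with $\theta_k$. Let $\widehat G_j$ and $\widetilde G_j$ be the averages of $g_jS/\delta_j$ over the first and the second batch. Let $\widehat V_1$ be the average of $g_1/\delta-1$ over the first batch, and set $\bar V=\min\{0,\widehat V_1+\epsilon/4\}$.
2. Let $w$ be the smallest number in $[0,1]$ such that
$$\bar V-\langle\widetilde G_1,\widehat G_w\rangle+\tfrac12\langle\widetilde G_w,\widehat G_w\rangle\le0.\tag{7}$$
If there is none, set $w=1$.
3. Set $\Gamma=\langle\widetilde G_w,\widehat G_w\rangle+w|\bar V|$. If $\Gamma\le\epsilon^2/4$, return $\theta_k$. Otherwise, set $\theta_{k+1}=\theta_k-h\widehat G_w$.

Step 2 only requires solving a scalar quadratic inequality.

**Theorem 2** *(Safety and convergence).* There is a universal constant $C_0$ with the following property. Let $\epsilon,\bar\delta\in(0,1)$, let $\theta_0$ be safe, and run Algorithm 1 with
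$$\ell=C_0\log\frac{2D}{\delta\epsilon\bar\delta},\qquad h=\ell^{-2},\qquad N=\Big\lceil\frac{\ell^3D_\star}{\delta\epsilon^2}\Big\rceil .\tag{8}$$
Then, with probability at least $1-\bar\delta$:

(i) every iterate satisfies $p(\theta_k)\le\delta$;

(ii) every update decreases $V_0$ by at least $h\epsilon^2/6$;

(iii) the algorithm returns an $\epsilon$-stationary point after at most $6\ell^2/\epsilon^2$ updates, having used
$$O\Big(\ell^5\,\frac{\sqrt D+\Lambda D}{\delta\epsilon^4}\Big)\quad\text{rollouts.}$$

The proof is in Appendix C. To interpret the result, consider Example 1 with $\epsilon,\delta,\bar\delta$ fixed and $d$ large. The whole run uses $\tilde O(\sqrt d)$ episodes. A typical gradient estimate has error of order $d^{1/4}$, up to logarithms, and consecutive policies can have almost disjoint weight distributions. Each policy is nevertheless safe and better than the previous one, for any fixed failure event. The guarantee therefore relies neither on accurate gradients nor on a trust region.

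## 4. Optimality

### 4.1. A lower bound for all algorithms

Algorithm 1 returns a stationary policy that is no worse than the initial one. The next result shows that no method can do so with substantially fewer rollouts.

**Theorem 3** *(Lower bound).* There is a universal constant $c>0$ with the following property. Let $\epsilon\le c$, $\delta\le1/2$ and $d^{-1/2}+\Lambda\le c\epsilon^2$. There exist a policy class satisfying (1) with $D=d$, and a finite family of MDPs with a common strictly safe $\theta_0$, such that the following holds.

Suppose that an algorithm uses at most $N_{\rm tot}$ rollouts and, on each of these MDPs, returns with probability at least $1/2$ an $\epsilon$-stationary $\theta$ with $V_0(\theta)\le V_0(\theta_0)$. Then
$$N_{\rm tot}\ge c\,\frac{\sqrt D+\Lambda D}{\delta\epsilon^4}.$$
The algorithm may know $g_0$ and play arbitrary actions. Moreover, (4) holds with $\rho=1/6$ at every safe $\theta$ with $V_0(\theta)\le V_0(\theta_0)$.

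The proof is in Appendix D. In this regime, safety during training costs at most a polylogarithmic factor, and variance reduction cannot improve the exponent of $\epsilon$. The term $\Lambda D$ is also necessary, so a linear dependence on dimension is caused by the curvature of the parametrization.

### 4.2. The filter without cross-fitting

We next consider RSGF-RL in its original form. It uses the unnormalized constraint $p(\theta)-\delta\le0$ and likelihood-ratio estimates from a single batch of size $N$. Each baseline may be zero or the exact mean of the corresponding functional.

**Proposition 4** *(Failure of the single-batch filter).* Fix $\alpha,\beta,h>0$ and $\delta\in(0,1/4)$. There is an integer $K$ and, for each $d$, a problem as in Example 1 with $p(\theta_0)=\delta/2$, such that the RSGF-RL iterates satisfy
$$\mathbb P\big(p(\theta_K)>1/4\big)\to1\qquad\text{as }N\to\infty\text{ and }d/N\to\infty .$$

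The proof, in Appendix E, identifies the mechanism. The multiplier of (5) converges to a function of the noise levels of the two estimators, in which the term $\alpha V_1$ plays no role. The filter thus acts as a penalty method whose weight is set by noise. For fixed $\alpha$ and $\beta$, a batch proportional to $d$ is therefore necessary for RSGF-RL in the worst case.

### 4.3. Discussion of the theory-to-practice gap

Our results concern complete episodes, likelihood-ratio estimators, and a safe initial policy. They do not cover the learned critics, truncated rollouts and Adam steps used by Mestres et al. (2026), and we have not estimated $\Lambda$ for their networks. The constants and logarithmic factors in (8) are not optimized, and we report no experiments. Theorem 2 holds for all $D$ and $\Lambda$, but we claim optimality only in the regime of Theorem 3.

## 5. Conclusions

We have determined, up to logarithms, the number of rollouts needed for chance-constrained optimization of high-dimensional Gaussian policies. For linear parametrizations, and for arbitrary networks with weight noise, it grows as the square root of the dimension. A two-batch modification of RSGF-RL attains this rate while keeping every policy safe with high probability. Extending the analysis to learned critics and adaptive optimizers remains open.

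## Appendix A. Proof of Proposition 1

In the appendices, $C$ denotes a universal constant that may change between occurrences and does not depend on $C_0$ or $c$.

Fix $\theta$, and write $\mathbb P=\mathbb Q_0$ and $\bar T=T+1$. Realize the policy noise as $z_t=W_{t+1}-W_t$ for a Brownian motion $W$. Generate the initial state and the transitions from seeds independent of $W$, and let $\mathcal F_t$ be generated by these seeds and by $W$ up to time $t$. For real $t$, put $\Phi_t=\Phi_{\lfloor t\rfloor}$ and
$$S_t=\int_0^t\Phi_s^\top dW_s,\qquad F_t=\int_0^t\Phi_s^\top\Phi_s\,ds,\qquad L_t(y)=e^{\langle y,S_t\rangle-\frac12y^\top F_ty}.$$
Then $S_{\bar T}=S$ and $d\mathbb Q_y=L_{\bar T}(y)\,d\mathbb P$. By (1), $F_t\preceq I$ and $\operatorname{tr}F_t\le D$.

We use the exponential inequality for a continuous martingale $Z$ started at zero: the event $\{Z_{\bar T}\ge x,\ \langle Z\rangle_{\bar T}\le v\}$ has probability at most $e^{-x^2/2v}$.

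**Lemma 5** *(Score tails and linearization).*

(i) For every unit vector $v$,
$$\mathbb P(|\langle v,S\rangle|\ge x)\le2e^{-x^2/2},\qquad \mathbb P\big(\sup_t\|S_t\|\ge x\big)\le2e^{-x^2/2D}.$$

(ii) If $\Lambda\|y\|^2/2\le\omega\le1$, $\ell\ge1$ and $g\in[0,1]$, then
$$\mathbb E_{\theta+y}[g]\le e^{2\omega\sqrt\ell}\,\mathbb E_{\mathbb Q_y}[g]+e^{-\ell}.$$

*Proof.* The first bound in (i) is the exponential inequality. For the second, the function $f(\xi)=\cosh(\lambda\|\xi\|)$ satisfies $\nabla^2f\preceq\lambda^2fI$. By Itô's formula, $f(S_t)e^{-\lambda^2\operatorname{tr}F_t/2}$ is a nonnegative supermartingale. Apply the maximal inequality with $\lambda=x/D$.

For (ii), the stacked means of the two policies differ by at most $\omega$ on every trajectory. Under the policy $\theta+y$, their log-likelihood ratio is $Z_{\bar T}+\frac12\langle Z\rangle_{\bar T}$ for a martingale with $\langle Z\rangle_{\bar T}\le\omega^2$. Outside an event of probability $e^{-\ell}$, it is therefore at most $\omega\sqrt{2\ell}+\omega^2/2\le2\omega\sqrt\ell$. ∎

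*Proof of Proposition 1.* Replacing $\mu_t$ by $\mu_t+\Phi_ty_0$ leaves the functions $\Phi_t$ unchanged, so it suffices to take $y_0=0$. Define
$$M_t=\int L_t(y)\,\nu(dy),\qquad \nu_t(dy)=\frac{L_t(y)}{M_t}\,\nu(dy),\qquad \bar y_t=\int y\,\nu_t(dy).$$
The mixture $\bar{\mathbb Q}=\int\mathbb Q_y\,\nu(dy)$ has density $M_{\bar T}$. Since $M_t\bar y_t$ is a $\mathbb P$-martingale, $\bar y_t$ is a bounded continuous $\bar{\mathbb Q}$-martingale.

We have $dM_t=M_t\langle\bar y_t,dS_t\rangle$, which is the likelihood-ratio formula of Kailath (1969). By Girsanov's theorem,
$$\log M_t=Z_t+\tfrac12Q_t,\qquad Q_t=\int_0^t\|\Phi_s\bar y_s\|^2ds,\tag{9}$$
where $Z$ is a $\bar{\mathbb Q}$-martingale with quadratic variation $Q$.

*Step 1 (the posterior mean is small).* Since $\nu$ is centered, Jensen's inequality gives $\log M_t\ge-R^2/2$. Hence
$$\mathrm{KL}(\nu_t\|\nu)=\int\log L_t\,d\nu_t-\log M_t\le\|\bar y_t\|\,\|S_t\|+R^2/2 .$$
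The variational formula for relative entropy gives $\langle v,\bar y_t\rangle\le\mathrm{KL}(\nu_t\|\nu)+\varsigma^2\|v\|^2/2$ for every $v$. Taking $v=\bar y_t/\varsigma^2$ yields $\|\bar y_t\|^2\le2\varsigma^2\|\bar y_t\|\|S_t\|+\varsigma^2R^2$. Therefore
$$\|\bar y_t\|\le2\varsigma^2\|S_t\|+\varsigma R .$$

Let $\tau$ be the first time that $\|S_t\|$ reaches $\sqrt{2D\ell}+R$, or $\bar T$ if this never happens. Then $\|\bar y_\tau\|\le\kappa$. Under $\mathbb Q_y$, the process $S_t-F_ty$ obeys the tail bound of Lemma 5(i), and $\|F_ty\|\le R$. Thus $\bar{\mathbb Q}(\tau<\bar T)\le2e^{-\ell}$.

*Step 2 (feedback cannot amplify it).* On $\{s<\tau\}$ we have $\bar y_s=\mathbb E_{\bar{\mathbb Q}}[\bar y_\tau\mid\mathcal F_s]$, and $\Phi_s$ is $\mathcal F_s$-measurable. Conditional Jensen therefore gives, for every $t$,
$$\mathbb E_{\bar{\mathbb Q}}\Big[\int_t^{\bar T}\mathbb 1_{s<\tau}\|\Phi_s\bar y_s\|^2ds\,\Big|\,\mathcal F_t\Big]\le\mathbb E_{\bar{\mathbb Q}}\Big[\int_t^{\bar T}\|\Phi_s\bar y_\tau\|^2ds\,\Big|\,\mathcal F_t\Big]\le\kappa^2 .$$
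The last inequality uses $F_{\bar T}\preceq I$.

Write $Q_\tau^k$ as $k!$ times an integral over ordered times, and apply this bound $k$ times, as in Khas'minskii's lemma. We obtain $\mathbb E_{\bar{\mathbb Q}}[Q_\tau^k]\le k!\,\kappa^{2k}$. Hence $\mathbb E_{\bar{\mathbb Q}}[e^{Q_\tau/2\kappa^2}]\le2$, and $\bar{\mathbb Q}(Q_\tau>2\kappa^2\ell)\le2e^{-\ell}$.

*Step 3 (conclusion).* By the exponential inequality, the event $\{Z_{\bar T}\ge2\kappa\ell,\ Q_{\bar T}\le2\kappa^2\ell\}$ has $\bar{\mathbb Q}$-probability at most $e^{-\ell}$. Together with Steps 1 and 2 and (9), this shows that $\log M_{\bar T}\le2\kappa\ell+\kappa^2\ell\le3\kappa\ell$ outside an event of $\bar{\mathbb Q}$-probability $5e^{-\ell}$. Splitting $\mathbb E_{\bar{\mathbb Q}}[g]$ according to this event proves the claim. ∎

## Appendix B. Statistical properties of the estimators

In this appendix and the next, the parameters are those of (8). Put $\sigma^2=\ell/(N\delta)$, so that
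$$\sigma^2D_\star\le\epsilon^2/\ell^2.\tag{10}$$
Taking $C_0$ large makes $\ell$ as large as we wish. It also makes the product of $e^{-\ell/2}$ with any fixed polynomial in $\ell,D,1/\delta,1/\epsilon,1/\bar\delta$ as small as we wish, uniformly in these quantities.

**Lemma 6** *(Conditioning).* Let $B$ be an event with $\mathbb P(B)\ge e^{-\ell}$. Suppose that $\mathbb P(\{|X|\ge x\}\cap B)\le2e^{-x^2/2b^2}$ for all $x>0$. Then, for all $k\ge1$ and $\lambda\in\mathbb R$,
$$\mathbb E[|X|^k\mid B]\le(Cb\sqrt{k\ell})^k,\qquad \mathbb E\big[e^{\lambda(X-\mathbb E[X\mid B])}\,\big|\,B\big]\le e^{Cb^2\ell\lambda^2}.$$

*Proof.* We have $\mathbb P(|X|\ge x\mid B)\le\min\{1,2e^{\ell-x^2/2b^2}\}\le2e^{-x^2/(6b^2\ell)}$. Both conclusions are standard consequences of a sub-Gaussian tail (Vershynin, 2018, Proposition 2.5.2 and Lemma 2.6.8). ∎

Fix a safe $\theta$. Let $E_0$ be the sure event. Using an independent coin, enlarge the failure event to an event $E_1$ of probability exactly $\delta$. These coins appear only in the analysis. Then $0\le g_j\le\mathbb 1_{E_j}$ and $\mathbb P(E_j)=\delta_j\ge e^{-\ell}$. Define $U_j(y)=\mathbb E_{\mathbb Q_y}[g_j]/\delta_j$, and note that $U_j(0)\le1$.

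**Lemma 7** *(Relative smoothness).* We have $\|G_j\|\le C\sqrt\ell$. If $\|y\|\le\ell^{-1/2}$, then
$$U_j(y)\le U_j(0)+\langle G_j,y\rangle+C\ell\|y\|^2,$$
and in particular $U_j(y)\le C$.

*Proof.* Let $X=\langle y,S\rangle$. Lemmas 5(i) and 6 give $|\langle G_j,y\rangle|\le\mathbb E[|X|\mid E_j]\le C\sqrt\ell\,\|y\|$. If $\|y\|\le\ell^{-1/2}$, they also give $\mathbb E[X^2e^{|X|}\mid E_j]\le C\ell\|y\|^2$. Multiply the inequality $L_{\bar T}(y)\le e^X\le1+X+X^2e^{|X|}$ by $g_j/\delta_j$ and take expectations. ∎

**Lemma 8** *(Estimation errors).* Let $\widehat e_w=\widehat G_w-G_w$. There is an event $\widehat{\mathcal E}$ of probability at least $1-Ce^{-\ell}$, determined by the first batch and its coins, such that for all $w\in[0,1]$:

(i) on $\widehat{\mathcal E}$, we have $\|\widehat e_w\|\le C\sigma\sqrt{D\ell}$ and $|\widehat V_1-V_1(\theta)|\le\epsilon/4$;

(ii) for every fixed unit vector $v$, we have $\mathbb P\big(\{|\langle v,\widehat e_w\rangle|\ge x\}\cap\widehat{\mathcal E}\big)\le2e^{-x^2/(C\sigma^2)}$.

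The same holds for the second batch, with errors $\widetilde e_w$ and an event $\widetilde{\mathcal E}$.

*Proof.* We use the vector Bernstein inequality (Pinelis, 1994, Theorem 3.3). If independent centered vectors satisfy $\sum_i\mathbb E\|X_i\|^k\le\frac12k!\,vb^{k-2}$ for all $k\ge2$, then $\|\sum_iX_i\|\le C(\sqrt{v\ell}+b\ell)$ with probability at least $1-2e^{-\ell}$.

Lemmas 5(i) and 6 give $\mathbb E\|g_jS\|^k\le\delta_j(C\sqrt{kD\ell})^k$. We may therefore take $b=C\sqrt{D\ell}$ and $v=N\delta_jb^2$, which gives $\|\widehat e_j\|\le C\sigma\sqrt{D\ell}$. Applied to $g_1$, the same inequality gives $|\widehat V_1-V_1|\le C\sigma\le\epsilon/4$. Let $\widehat{\mathcal E}$ be the event that these bounds hold and that each $E_j$ occurs in at most $2N\delta_j$ rollouts. By Chernoff's bound, the last condition fails with probability at most $e^{-N\delta/3}\le e^{-\ell}$. This proves (i).

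For (ii), let $X=g_j\langle v,S\rangle$ and $\bar x=\mathbb E[X\mid E_j]$. By Lemma 6, $\bar x^2\le C\ell$. Hence, for a suitable universal $C'$ and $\zeta=C'\ell\lambda^2$,
$$\mathbb E[e^{\lambda X-\zeta}\mid E_j]\le e^{\lambda\bar x-\lambda^2\bar x^2}\le1+\lambda\bar x+\zeta .$$
Here we used $e^{x-x^2}\le1+x+x^2$, which holds for all real $x$. Since $X=0$ outside $E_j$,
$$\mathbb E\big[e^{\lambda X-\zeta\mathbb 1_{E_j}}\big]\le1+\lambda\mathbb E X+\delta_j\zeta\le e^{\lambda\mathbb EX+\delta_j\zeta}.$$
Multiply over the $N$ rollouts, use the bound on the number of occurrences of $E_j$, and replace $\lambda$ by $\lambda/(N\delta_j)$. This gives
$$\mathbb E\big[\mathbb 1_{\widehat{\mathcal E}}\,e^{\lambda\langle v,\widehat e_j\rangle}\big]\le e^{3C'\sigma^2\lambda^2}\qquad\text{for all }\lambda\in\mathbb R .$$
By convexity, the same bound holds for $\widehat e_w$. Markov's inequality proves (ii). ∎

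## Appendix C. Proof of Theorem 2

Proposition 1 controls an average over the perturbation. We turn it into a statement about the realized update by conditioning on the bad event, in the manner of Marton (1986).

**Lemma 9** *(Taylor bound for a noisy update).* Fix a safe $\theta$, $j\in\{0,1\}$ and $w\in[0,1]$. Let $Y=-h\widehat G_w$ and $\xi=h^2(\|G_w\|^2+\epsilon^2)$. For a universal constant $C_1$,
$$\mathbb P\Big(\big\{V_j(\theta+Y)>V_j(\theta)+\langle G_j,Y\rangle+C_1\ell\xi\big\}\cap\widehat{\mathcal E}\Big)<e^{-\ell}.$$

*Proof.* By Lemma 7, $\xi\le C\ell^{-3}$. Let $B\subset\widehat{\mathcal E}$ be any event with $\mathbb P(B)\ge e^{-\ell}$. Set $y_0=\mathbb E[Y\mid B]$, and let $\nu$ be the law of $Y-y_0$ given $B$.

By Lemmas 6 and 8, $\|y_0\|\le h\|G_w\|+Ch\sigma\sqrt\ell$, and $\nu$ satisfies the hypotheses of Proposition 1 with
$$\varsigma=Ch\sigma\sqrt\ell,\qquad R=Ch\sigma\sqrt{D\ell}.$$
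Using (10), we obtain
$$\kappa\le Ch^2\sigma^2\sqrt D\,\ell^{3/2}\le C\xi,\qquad \|y_0\|^2\le C\xi,$$
and, on $B$,
$$\Lambda\|Y\|^2\le2h^2\|G_w\|^2+Ch^2\sigma^2\Lambda D\ell\le C\xi .$$
For large $C_0$, these quantities are small enough to apply Lemma 5(ii), then Proposition 1, then Lemma 7:
$$\mathbb E\Big[\frac{\mathbb E_{\theta+Y}[g_j]}{\delta_j}\,\Big|\,B\Big]\le e^{C\ell\xi}\,U_j(y_0)+\frac{Ce^{-\ell}}{\delta}\le U_j(0)+\langle G_j,y_0\rangle+C_1\ell\xi .$$
The last step uses $U_j(y_0)\le C$ and $e^{-\ell}/\delta\le h^2\epsilon^2\le\xi$.

Thus $V_j(\theta+Y)-V_j(\theta)-\langle G_j,Y\rangle$ has conditional mean at most $C_1\ell\xi$ on every such $B$. If the event in the statement had probability at least $e^{-\ell}$, taking it as $B$ would give a contradiction. ∎

*Proof of Theorem 2.* Condition on the past, and suppose that $\theta=\theta_k$ is safe. Write
$$A_j(w)=\langle\widetilde G_j,\widehat G_w\rangle,\qquad q(w)=\langle\widetilde G_w,\widehat G_w\rangle,\qquad r(w)=\|G_w\| .$$

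*Step 1 (uniform error bounds).* We claim that, with probability at least $1-Ce^{-\ell/2}$, we have $|\widehat V_1-V_1(\theta)|\le\epsilon/4$ and, for all $w\in[0,1]$ and $j\in\{0,1\}$,
$$|q-r^2|\le\tfrac1{16}(r^2+\epsilon^2),\tag{11}$$
$$V_j(\theta-h\widehat G_w)\le V_j(\theta)-hA_j+\tfrac h{16}(r^2+\epsilon^2).\tag{12}$$

Work on $\widehat{\mathcal E}\cap\widetilde{\mathcal E}$, and first fix $w$. The second batch is independent of $\widehat G_w$. By Lemma 8, outside a further event of probability $Ce^{-\ell}$,
$$|\langle\widetilde e_j,\widehat G_w\rangle|\le C\sigma\sqrt\ell\,\big(r+\sigma\sqrt{D\ell}\big),\qquad |\langle G_w,\widehat e_w\rangle|\le C\sigma\sqrt\ell\,r .$$
By (10), both bounds are at most $C\ell^{-1/2}(r^2+\epsilon^2)$. We also have
$$q-r^2=\langle\widetilde e_w,\widehat G_w\rangle+\langle G_w,\widehat e_w\rangle,\qquad \langle G_j,\widehat G_w\rangle=A_j-\langle\widetilde e_j,\widehat G_w\rangle .$$
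The remainder in Lemma 9 equals $C_1h(r^2+\epsilon^2)/\ell$. For large $C_0$, (11) and (12) therefore hold at this $w$ with $1/32$ in place of $1/16$, except with probability $Ce^{-\ell}$.

Take a union bound over a grid of mesh $e^{-\ell/2}$ in $[0,1]$. On $\widehat{\mathcal E}\cap\widetilde{\mathcal E}$, all the true and estimated gradients have norm at most $C\sqrt{D\ell}$. Each $V_j$ is globally $1/\delta$-Lipschitz, since $\mathbb E\langle v,S\rangle^2\le1$ for unit $v$. Hence every term in (11) and (12) is $(CD\ell/\delta)$-Lipschitz in $w$. Passing to the nearest grid point costs at most $CD\ell e^{-\ell/2}/\delta\le h\epsilon^2/32$, which proves the claim.

We now assume that these bounds hold, and let $w$ be the weight chosen by the algorithm. Since $\theta$ is safe,
$$V_1(\theta)\le\bar V\le\min\{0,\ V_1(\theta)+\epsilon/2\}.\tag{13}$$

*Step 2 (the algorithm stops only at a stationary point).* Suppose that $\Gamma=q+w|\bar V|\le\epsilon^2/4$. By (11), $r^2\le\epsilon^2/3$ and $q\ge-\epsilon^2/16$. Thus $w|\bar V|\le5\epsilon^2/16$, and (13) gives $w|V_1(\theta)|\le\epsilon$. Hence (3) holds.

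*Step 3 (every update is safe and improves the objective).* Suppose that $\Gamma>\epsilon^2/4$. If $w=1$, the left side of (7) is nonnegative, so $q\le2\bar V$ and $\Gamma\le0$. Hence $w<1$ and (7) holds, with equality if $w>0$. In particular,
$$A_1\ge\bar V+\tfrac12q\ge\tfrac32\bar V+\tfrac12\Gamma .$$
If $w=0$, then $A_0=q=\Gamma$. If $w>0$, equality in (7) gives
$$(1-w)A_0=q-wA_1=\big(1-\tfrac w2\big)q+w|\bar V|\ge\big(1-\tfrac w2\big)\Gamma .$$
In both cases $A_0\ge\Gamma$.

By (11), $\frac{15}{16}(r^2+\epsilon^2)\le q+\epsilon^2\le5\Gamma$. The last term of (12) is therefore at most $h\Gamma/3$. Using (13), we conclude that
$$V_0(\theta_{k+1})\le V_0(\theta)-\tfrac23h\Gamma\le V_0(\theta)-\tfrac16h\epsilon^2,$$
$$V_1(\theta_{k+1})\le V_1(\theta)-\tfrac32h\bar V-\tfrac16h\Gamma\le\big(1-\tfrac32h\big)V_1(\theta)\le0 .$$

*Step 4 (conclusion).* Let $K=\lfloor6\ell^2/\epsilon^2\rfloor$. By induction, the iterates remain safe until the bounds of Step 1 first fail. The probability of such a failure in iterations $0,\dots,K$ is at most $C(K+1)e^{-\ell/2}\le\bar\delta$. If there is no failure, the algorithm must stop by iteration $K$, because $K+1$ updates would decrease $V_0\in[0,1]$ by more than one. It then has used at most $2N(K+1)$ rollouts. ∎

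## Appendix D. Proof of Theorem 3

Let $\Psi$ and $\psi$ be the standard normal distribution function and density. Put
$$n=d-1,\qquad \varrho=\max\{\Lambda,n^{-1/2}\},\qquad \eta=600\epsilon .$$
For small $c$, the dimension $n$ is large, $\eta\le1$, $\varrho\le2c\epsilon^2$, and $n\varrho\ge D_\star/4$.

*Step 1 (the instances).* Write $\theta=(x,y)\in\mathbb R\times\mathbb R^n$ and $\theta_0=0$. An episode consists of one action $(a,b,a')\in\mathbb R\times\mathbb R^n\times\mathbb R$, with mean
$$\Big(x,\ \tfrac12y,\ \tfrac12\big(\sqrt{1+\Lambda\|y\|^2}-1\big)\Big).$$
The square root has gradient norm at most $\sqrt\Lambda$ and Hessian norm at most $\Lambda$. Hence (1) holds with $D=d$. Let $g_0=\mathbb 1\{a\le0\}$, so that $V_0=1-\Psi(x)$.

If $\Lambda\ge n^{-1/2}$, let $E=\{a'>0\}$. Otherwise, let $E$ be the event that $\|b\|^2$ exceeds the median of the $\chi^2_n$ distribution. Write $\chi(y)=\mathbb P_\theta(E)$. In both cases $\chi(y)\ge\chi(0)=1/2$, and
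$$\chi(y)\le5/8\quad\Longrightarrow\quad\|y\|^2\le C/\varrho\ \ \text{and}\ \ \|\nabla\chi(y)\|\le C\sqrt\varrho .\tag{14}$$
In the first case, this is immediate from the formula for the mean of $a'$.

In the second case, $\|b\|^2$ has mean $n+\|y\|^2/4$ and variance $2n+\|y\|^2$, while the median is at most $n+\sqrt{2n}$. Chebyshev's inequality gives $\|y\|^2\le C\sqrt n$. For the gradient, note that $\chi$ is radial, and condition on the coordinate of $b$ along $y$. The $\chi^2_{n-1}$ density is at most $C/\sqrt n$, so $\|\nabla\chi(y)\|\le C(1+\|y\|)/\sqrt n\le Cn^{-1/4}$.

The MDPs are indexed by $u\in\{\pm n^{-1/2}\}^n$. Given the action, the next state is a failure with probability
$$f_u=\delta\Big[\tfrac12+\tfrac12\mathbb 1\{a>0\}+\tfrac12\mathbb 1_E-\tfrac1{32}\big(1+\sin(\eta\langle u,b\rangle)\,\mathbb 1\{\|b\|^2\le4n\}\big)\Big].$$
This lies in $[7\delta/16,\,3\delta/2]$. Let $\phi_u(y)\in[-1,1]$ be the expectation of the truncated sine. Then
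$$V_1=\tfrac12\big(\Psi(x)-\tfrac12\big)+\tfrac12\big(\chi(y)-\tfrac12\big)-\tfrac1{32}\big(1+\phi_u(y)\big).\tag{15}$$
By symmetry $\phi_u(0)=0$, so $V_1(\theta_0)=-1/32$.

*Step 2 (a solution must be correlated with $u$).* Let $\theta$ be safe with $V_0(\theta)\le V_0(\theta_0)$, that is, with $x\ge0$. The first two terms of (15) are then nonnegative, so $\Psi(x)\le5/8$ and $\chi(y)\le5/8$. Hence (14) applies and $\psi(x)\ge1/3$. In particular, $\partial_xV_1=\psi(x)/2\ge1/6$, which proves the claim about (4).

Without the truncation, $\phi_u(y)$ would equal $e^{-\eta^2/2}\sin(\eta\langle u,y\rangle/2)$. By the likelihood-ratio identity and Cauchy–Schwarz, the truncation changes its gradient by at most $\mathbb P_\theta(\|b\|^2>4n)^{1/2}$. This is at most $C/\sqrt n$ by Chebyshev's inequality, since $\|y\|^2\le C\sqrt n$. If $|\langle u,y\rangle|\le2/\eta$, it follows for small $c$ that
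$$\|\nabla_yV_1\|\ge\frac{\eta}{64}e^{-1/2}\cos1-C\sqrt\varrho\ge3\epsilon-C\sqrt\varrho>2\epsilon .$$

Now suppose that $\theta$ is also $\epsilon$-stationary. The $x$-component of (3) gives $|3w/2-1|\le3\epsilon$, so $w\ge1/2$. The $y$-component then gives $\|\nabla_yV_1\|\le2\epsilon$. Every successful output therefore satisfies
$$\|y\|^2\le C/\varrho,\qquad |\langle u,y\rangle|>2/\eta .\tag{16}$$

*Step 3 (information per rollout).* Draw $u$ uniformly, and allow the algorithm to choose actions directly. Fix a value of its random seed for which it succeeds with probability at least $1/2$. Its output is then a function of the failure bits $O\in\{0,1\}^{N_{\rm tot}}$, whose law we denote by $P_u$.

Let $u^i$ be $u$ with coordinate $i$ negated. For every action,
$$\sum_{i=1}^n\frac{(f_u-f_{u^i})^2}{f_{u^i}(1-f_{u^i})}\le C\delta\eta^2\,\frac{\|b\|^2}{n}\,\mathbb 1\{\|b\|^2\le4n\}\le C\delta\eta^2 .$$
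Each summand bounds the corresponding Bernoulli relative entropy. The chain rule gives $\sum_i\mathrm{KL}(P_u\|P_{u^i})\le CN_{\rm tot}\delta\eta^2$.

The logarithmic Sobolev inequality on the hypercube (Gross, 1975) states that $\operatorname{Ent}(f^2)\le\frac12\sum_i\mathbb E(f(u)-f(u^i))^2$. Following the approach of Aras et al. (2019), apply it to $f(u)=\sqrt{P_u(o)}$ and sum over $o$. Since $\sum_o(\sqrt{P(o)}-\sqrt{P'(o)})^2\le\mathrm{KL}(P\|P')$, the mutual information satisfies
$$I(u;O)\le CN_{\rm tot}\,\delta\eta^2 .$$

*Step 4 (conclusion).* If $O$ were independent of $u$, Hoeffding's inequality would bound the probability of (16) by $\pi_0=2\exp(-n\varrho/(C\eta^2))$. Its actual probability is at least $1/2$. Data processing therefore gives
$$I(u;O)\ge\tfrac12\log(1/\pi_0)-\log2\ge\frac{n\varrho}{C\eta^2},$$
where the last inequality holds because $n\varrho\ge\sqrt n$ is large. Combined with Step 3, this yields $N_{\rm tot}\ge n\varrho/(C\delta\eta^4)\ge cD_\star/(\delta\epsilon^4)$. ∎

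## Appendix E. Proof of Proposition 4

The action is $a\sim\mathcal N(\theta,I_d)$. If its first coordinate is positive, the episode earns reward one and fails with probability $1/3$. Otherwise, it earns nothing and is safe. Writing $x$ for the first coordinate of $\theta$, we have $p(\theta)=\Psi(x)/3$. Choose $x_0$ so that $p(\theta_0)=\delta/2$.

Let $\bar g_0$ be the negative reward minus its baseline, and let $\bar g_1$ be $g_1-\delta$ minus its baseline. In this proof, $\widehat G_j$ is the batch average of $\bar g_jS$, and $\widehat V_1$ estimates $p-\delta$. For either choice of baselines,
$$\mathbb E\bar g_0^2\le3p,\qquad \mathbb E\bar g_1^2\ge p(1-p)\ge2p/3 .$$

All limits below are in probability, uniformly for $x$ in compact sets. Given the outcomes of the batch, the last $d-1$ coordinates of $\widehat G_j$ are independent centered Gaussians with variance $N^{-2}\sum_i\bar g_{j,i}^2$. Hence
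$$\tfrac Nd\|\widehat G_1\|^2\to\mathbb E\bar g_1^2,\qquad \tfrac Nd\|\widehat G_1-\beta\widehat G_0\|^2\to\mathbb E(\bar g_1-\beta\bar g_0)^2 .$$
In particular, $\|\widehat G_1\|\to\infty$ while $|\widehat V_1|\le1$, so the empirical version of (5) is feasible with probability tending to one.

Projecting onto its feasible ball gives the direction $-(\widehat G_0+\lambda\widehat G_1)/(1+\beta\lambda)$, where
$$1+\beta\lambda=\max\Bigg\{1,\frac{\|\widehat G_1-\beta\widehat G_0\|}{\sqrt{\|\widehat G_1\|^2-2\alpha\beta\widehat V_1}}\Bigg\}\to\max\Bigg\{1,\sqrt{\frac{\mathbb E(\bar g_1-\beta\bar g_0)^2}{\mathbb E\bar g_1^2}}\Bigg\}.$$
By Minkowski's inequality, the limit of $\lambda$ is at most $(\mathbb E\bar g_0^2/\mathbb E\bar g_1^2)^{1/2}\le3/\sqrt2$.

The first coordinates of $\widehat G_0$ and $\widehat G_1$ converge to $-\psi(x)$ and $\psi(x)/3$. Since $1-1/\sqrt2>1/4$, with probability tending to one,
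$$\frac{h\,\psi(x_k)}{4+12\beta}\le x_{k+1}-x_k\le h .$$
For any fixed $K$, this holds in all of the first $K$ iterations with probability tending to one, because the iterates then stay in $[x_0,x_0+Kh]$. The lower bound is bounded away from zero on $[x_0,\Psi^{-1}(3/4)]$. Hence some $K$, depending only on $\beta$, $h$ and $\delta$, gives $x_K>\Psi^{-1}(3/4)$, that is, $p(\theta_K)>1/4$. ∎
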